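# When Every Minimizer Is Spurious: Sharp Conditions for the Failure of Invariant Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance penalties are a standard tool for node-level out-of-distribution (OOD) generalization. Wang et al. (2024) showed that, in a linear causal model on graphs, the IRMv1 and VREx penalties have some stationary points that use a spurious feature. We give conditions under which *every global minimizer* of the full objective uses it, by a margin independent of the penalty weight.

First, if the closed-walk counts of the training graphs are linearly independent, VREx fails for every feature distribution, and so does IRMv1 outside finitely many signal scales. For graphs with enough distinct eigenvalues, this condition is also necessary. Second, on a regular graph both methods can fail with arbitrarily many environments, although three suffice without a graph. Third, we construct a single spurious network whose IRMv1 penalty vanishes on all graphs. For generic signal variance, such a network can exist only when the depth of the spurious mechanism properly divides that of the causal mechanism. For all depths, suppressing the spurious feature through structural shifts requires a penalty weight exponential in the number of layers.

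## 1 Introduction

Invariant learning uses differences between training environments to reject features whose relation to the label is unstable. IRMv1 [1] and VREx [2] are two widely used objectives of this kind, and VREx underlies node-level methods such as EERM [3].

Wang et al. [4] studied both in a structural causal model (SCM) on graphs. Their main theorem (Theorem 2.3) says that the objectives have several solutions, some of which use the spurious feature. Its formal versions (Theorems G.2 and G.3) set the aggregation weights to special values and examine stationary points of the penalty alone. However, the invariant predictor also has zero penalty. Their theorem therefore leaves open whether better optimization, a larger penalty weight or more environments would solve the problem. We ask:

> *For which training graphs is the optimum itself spurious, however strongly invariance is enforced?*

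| What varies across environments | Without a graph | VREx on graphs | IRMv1 on graphs |
|---|---|---|---|
| Features (arbitrarily) and graphs (with independent walk counts) | 2 environments can suffice | fails | fails |
| Any number of offsets on one regular graph | 3 environments suffice | fails | fails |
| Any number of graphs, with fixed feature variances | no shift | enough stars suffice | fails on all families iff $m\mid k$ and $m<k$ |

*Table 1. Overview; the theorems give the hypotheses. Here $k$ and $m$ are the causal and spurious depths. "Fails" concerns all global minimizers at all penalty weights.*

Our contributions are as follows.

1. We strengthen the conclusion of [4] from some stationary points to all global minimizers, with a lower bound on the OOD error (Section 2). The failure extends to every larger model class, including nonlinear ones.
2. We prove converses showing that the rank condition and the divisibility condition are sharp (Section 3).
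3. We show that the penalty weight IRMv1 needs can grow exponentially with depth, even when the exact constraint succeeds (Section 4).

Appendix A compares these results with earlier work. All proofs are in Appendix B.

## 2 Dissecting the Global Minimizers

There are $E$ training environments, and $\mathbb E_e$ denotes their uniform average. Environment $e$ has a simple graph with $N_e$ nodes, adjacency matrix $A$ and degrees $d_i$. Its propagation matrix is
$$(S_e)_{ij}=(A+I)_{ij}\big/\sqrt{(d_i+1)(d_j+1)}.$$
This matrix is symmetric, and its spectrum lies in $(-1,1]$ and contains $1$. For a polynomial $h(\lambda)$ and random vectors $U,V$, put
$$\tau_e[h]=\operatorname{tr}h(S_e)/N_e,\qquad \langle U,V\rangle_e=\mathbb E[U^\top V]/N_e .$$
The moment $\tau_e[\lambda^j]$ is a weighted count of closed walks of length $j$. It is positive because of the self-loops.

For a predictor $f$, let
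$$R_e=\|f-Y\|_e^2,\qquad g_e=\tfrac12\,\partial_wR_e(wf)\big|_{w=1}=\langle f-Y,f\rangle_e .$$
The objectives are
$$\mathcal L_\beta=\mathbb E_eR_e+\beta\,\Omega,\qquad \Omega_{\rm IRMv1}=\mathbb E_e\,g_e^2,\qquad \Omega_{\rm VREx}=\operatorname{Var}_eR_e .$$
The case $\beta=\infty$ means minimizing the risk subject to $\Omega=0$. We average the loss over nodes, whereas [4] sums it. For graphs of equal size this only rescales $\beta$.

### 2.1 The Causal Model and the Network

**Data generation.** We use the concept-shift SCM of [4], with integers $k,m\ge1$:
$$Y=S_e^kX_1+n_1,\qquad X_2=S_e^mY+n_2+\epsilon. \tag{1}$$
The noises $n_1,n_2$ are independent standard Gaussian vectors, independent of $(X_1,\epsilon)$. The *feature law* is the law of $(X_1,\epsilon)$. It has finite second moments and may depend on $e$. Point masses give the fixed vectors used in [4].

Features are *white with variances $(v,\sigma^2)$* if $X_1$ and $\epsilon$ are independent and centered, with covariances $vI$ and $\sigma^2I$, where $v>0$. We then write $s=1+\sigma^2$. An *offset* adds $\mu_e\mathbf 1$ to $\epsilon$.

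**The network.** The GNN of [4] has one branch per feature, $L-1$ aggregation layers and a linear output. Each layer is linear in two weights. As in Equation (4) and the proofs of [4], weights $(1,1)$ give $S_e$ and weights $(0,1)$ give $I$. A layer is thus a linear combination of $S_e$ and $I$, and the network computes
$$f=p(S_e)X_1+q(S_e)X_2, \tag{2}$$
where $p,q$ are real-rooted polynomials of degree less than $L$, constants included. Call this class $\mathcal F_1$.

Summing two such networks, or *heads*, gives a class $\mathcal F_2$. It consists of all predictors (2) with real $p,q$ of degree less than $L$ (Appendix B.1).

Throughout, $L>k$. Both classes then contain the invariant predictor $y=S_e^kX_1$, which has $R_e=1$ and $g_e=0$.

**Definition 2.1.** A method *fails with gap $\Delta>0$* on a class if some member has $\Omega=0$ and $\mathbb E_eR_e\le1-\Delta$. It *succeeds* if $y$ minimizes $\mathcal L_\infty$ and every minimizer has $q=0$.

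At finite $\beta$, a small spurious weight can remain even without a graph (cf. [10]). Failure in our sense is uniform in $\beta$.

**Lemma 2.2 (Failure affects every minimizer).** Suppose a method fails with gap $\Delta$ on $\mathcal F$. Let $\beta\in[0,\infty]$, and let $\hat f$ minimize $\mathcal L_\beta$ to within $\Delta/2$ over any class of square-integrable predictors containing $\mathcal F$. Then
$$\mathbb E_eR_e(\hat f)\le1-\Delta/2,\qquad \mathbb E_e\big\|\hat f-\mathbb E[\hat f\mid X_1]\big\|_e^2\ge\Delta^2/16 .$$
If $\hat f$ has the form (2), adding independent centered noise of covariance $\sigma_{\rm te}^2I$ to $\epsilon$ raises its average risk by at least $\sigma_{\rm te}^2\Delta^2/16$. The risk of $y$ remains $1$.

### 2.2 Global Failure of VREx and IRMv1 on Graphs

We first record that the task is easy without a graph, and also when only the noise level changes.

**Proposition 2.3.** Both methods succeed in each of the following cases.

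1. There is no graph, so $S_e=I$ and $f=\theta_1X_1+\theta_2X_2$. Either two environments have white features with equal $v$ and different $\sigma^2$, or three environments differ only by distinct offsets.
2. Two environments share a graph with at least $L$ distinct eigenvalues, and have white features with equal $v$ and different $\sigma^2$.

Our first main theorem shows that differences between the graphs can cancel any feature shift. Define the $E\times L$ *walk matrix*
$$M_{ej}=\tau_e[\lambda^{m+j}],\qquad 0\le j<L .$$

**Theorem 2.4 (No feature shift suffices).** Suppose $\operatorname{rank}M=E$. For every choice of feature laws, the following hold on $\mathcal F_2$.

1. VREx fails.
2. Suppose $\|y\|_e>0$ for some $e$, and replace $X_1$ by $\alpha X_1$ in all environments. Then IRMv1 fails for all but at most $4E-2$ values of $\alpha>0$.

Both statements hold on $\mathcal F_1$ if $E=2$, or if $L$ exceeds the total number of distinct eigenvalues of the training graphs.

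For example, a triangle-free $d$-regular graph has $\tau[\lambda^3]/\tau[\lambda^2]=(3d+1)/(d+1)^2$, which is strictly decreasing for $d\ge1$. Two such graphs of different degrees therefore satisfy the hypothesis when $m\le2$ and $L\ge3$. So introducing a degree shift can destroy the success in Proposition 2.3(2), already for the network of [4].

The rank condition requires $E\le L$. The next two theorems allow any number of environments.

**Theorem 2.5 (No number of offsets suffices).** Let $L\ge3$. Suppose all environments share a regular graph that is not a disjoint union of cliques, and their feature laws differ only by offsets. Then both methods fail on $\mathcal F_1$, with a gap independent of the number and sizes of the offsets.

**Theorem 2.6 (No family of graphs suffices for IRMv1).** Let the features be white with common variances $(v,\sigma^2)$. Let $k=\kappa m$ for an integer $\kappa\ge2$, and let $L>2k$. If $\kappa$ is even, assume $v\sigma^2>1$. There are $f\in\mathcal F_2$ and $\gamma>0$, depending only on $(k,m,v,\sigma)$, such that on **every** graph
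$$g_e(f)=0,\qquad R_e(f)\le1-\gamma\,\tau_e\!\left[\frac{\lambda^{2m}}{\lambda^{2m}+s}\right]<1 .$$
Hence IRMv1 fails on every training family. No predictor (2) satisfies this risk bound with $\gamma>1$, and our $\gamma$ tends to $1$ as $\kappa\to\infty$ with $v,\sigma>0$ fixed. For $(k,m)=(2,1)$, the predictor lies in $\mathcal F_1$.

Thus, for large $\kappa$, the exact IRMv1 constraint removes almost none of the benefit that unpenalized training draws from $X_2$.

**Intuition for the failures.** To first order, a small spurious filter $q$ lowers $R_e$ by $2\tau_e[\lambda^mq]$. If $M$ has full row rank, these reductions can be set independently, so they can be tuned until the penalty vanishes. In Theorem 2.5, a high-pass filter deletes the offsets but retains information about $n_1$.

Theorem 2.6 comes from a polynomial identity. For instance, take $k=2$, $m=1$, $v=1$ and $\sigma^2=3/2$. On every graph,
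$$f=\tfrac25\big[(2S^2-S^4)X_1+SX_2\big]$$
has $g=0$ and $R=1-\tfrac15\tau[\lambda^2(2-\lambda^2)]$.

**Remark.** Wang et al. also treat covariate shift, where $X_2=n_2+\epsilon$. There $R_e=1+\|f-y\|_e^2$, so $y$ minimizes every $\mathcal L_\beta$. Global failure is possible only under concept shift.

## 3 When Invariant Learning Works Again

### 3.1 Dependent Walk Counts

**Theorem 3.1.** Suppose $\operatorname{rank}M<E$ and each training graph has at least $L$ distinct eigenvalues. Then there are feature laws, with $\|y\|_e>0$ for all $e$, for which both methods succeed on $\mathcal F_1$ and $\mathcal F_2$ at every scale $\alpha>0$.

For such graphs, full row rank is therefore necessary and sufficient for each conclusion of Theorem 2.4 to hold for all feature laws. This equivalence holds for any $E$ on $\mathcal F_2$, and for $E=2$ on $\mathcal F_1$.

### 3.2 Many Different Graphs

**Theorem 3.2.** Let the features be white with common variances, and let the training graphs include stars of $2(L+k+m)$ different sizes. On $\mathcal F_1$ and $\mathcal F_2$:

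1. VREx succeeds.
2. If $m$ is not a proper divisor of $k$, then IRMv1 succeeds for all $v$ outside a finite set depending only on $(k,m,\sigma)$.

Theorems 2.6 and 3.2 give a dichotomy. Suppose $L>2k$, $v\sigma^2>1$, and $v$ avoids the finite set. Then **IRMv1 fails on $\mathcal F_2$ for every family of training graphs if and only if $m$ is a proper divisor of $k$.** The same theorems separate the two methods: enough structural diversity always rescues VREx in this setting.

## 4 A Lower Bound on the Penalty Weight

Success at $\beta=\infty$ may require very large weights in practice. The next result holds for all $k$ and $m$.

**Theorem 4.1.** Let the features be white with common variances, on any training graphs that are not all disjoint unions of cliques. Environments with regular graphs may also carry arbitrary offsets. Put
$$\omega_0=\frac{v+1}{v+1+vs}<1,\qquad \Delta_0=(1-\omega_0)\,\mathbb E_e\tau_e\!\left[\frac{\lambda^{2m}(1-\lambda^{2k})}{(1+1/v)\lambda^{2m}+s}\right]>0 .$$
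Let $J\ge1$ be an integer with $L>2k+2mJ$. If
$$\beta\le\Delta_0\,\omega_0^{-2J}/32,$$
then every minimizer of IRMv1 over $\mathcal F_2$ satisfies the conclusions of Lemma 2.2 with $\Delta=\Delta_0$.

Neither $\omega_0$ nor $\Delta_0$ depends on $L$. The required weight thus grows exponentially with the depth.

## 5 Conclusion

In the model of Wang et al., the failure of invariant learning reaches the global optimum and persists at every penalty weight. Closed-walk counts determine whether any feature shift can prevent it. Under structural shifts alone, enough graphs rescue VREx, while the outcome for IRMv1 depends on whether $m$ properly divides $k$.

## Appendix A Related Work

**Failure without graphs.** Rosenfeld et al. [5] and Chen et al. [6] show that linear IRM can fail when environments do not outnumber spurious dimensions. The idea of exhibiting a feasible predictor that beats the invariant one comes from this line of work, and [5] also exploits exponentially small penalties. Theorem 2.4 has a similar count of degrees of freedom. However, it needs only one spurious feature, and its criterion depends only on the graphs.

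Kamath et al. [7] give a two-bit example in which IRMv1 fails with infinitely many environments, and [8] gives related linear examples. These are the closest precedents for Theorem 2.6. In [7], two environments already impose all the constraints. Here the constraints amount to a polynomial identity, whose generic solvability depends on the two depths.

The positive definite combination of risks in Theorem 3.1 is related to the identification conditions of [9].

**Failure on graphs.** The SCM and network are due to [4] and extend an example in [3]. Chen et al. [11] transfer non-graph failure cases to graph classification. Recent node-level work such as [12] develops other objectives. We know of no earlier characterization of global failure in the model of [4].

**Algebraic tools.** Step 2 of Appendix B.7 is a direct instance of Abel's theorem for a hyperelliptic curve. Step 3 is Lagrange inversion for a trinomial. Both tools are classical, and we derive the forms needed.

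## Appendix B Proofs of the Theoretical Results

### B.1 Preliminaries, Lemma 2.2 and Proposition 2.3

Let $\mathcal P_L$ denote the real polynomials of degree less than $L$.

**Real roots.** Suppose $\chi$ has degree $n$ and $n$ simple real roots, and $\deg h\le n$. For large $C$, the polynomial $h+C\chi$ inherits the $n$ sign changes of $\chi$, so it is real-rooted. Writing $h=(h+C\chi)-C\chi$ with $n=L-1$ proves the description of $\mathcal F_2$.

**Cliques.** If all eigenvalues of $S$ lie in $\{0,1\}$, then $S^2=S$. The relation "equal or adjacent" is then transitive, so the graph is a disjoint union of cliques.

**Risk formulas.** For any predictor $f=y+\delta$,
$$R_e=1-2\langle n_1,\delta\rangle_e+\|\delta\|_e^2,\qquad g_e=\langle y,\delta\rangle_e-\langle n_1,\delta\rangle_e+\|\delta\|_e^2. \tag{3}$$
For a predictor (2), put $t=\lambda^m$ and $u=p+q\lambda^{m+k}-\lambda^k$. Then
$$\delta=u(S_e)X_1+q(S_e)(S_e^mn_1+n_2+\epsilon),\qquad \langle n_1,\delta\rangle_e=\ell_e(q):=\tau_e[tq]. \tag{4}$$
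The linear map $\ell=(\ell_e)_e:\mathcal P_L\to\mathbb R^E$ has matrix $M$. For white features, (3) and (4) give $R_e=\tau_e[r]$ and $g_e=\tau_e[\Gamma]$, where
$$r=vu^2+(tq-1)^2+sq^2,\qquad \Gamma=vu(u+\lambda^k)+(t^2+s)q^2-tq. \tag{5}$$

**Proof of Lemma 2.2.** The zero-penalty predictor has $\mathcal L_\beta\le1-\Delta$ for every $\beta$. Hence $\mathbb E_eR_e(\hat f)\le1-\Delta/2$, and (3) gives $\mathbb E_e\langle n_1,\hat f\rangle_e\ge\Delta/4$.

Since $n_1$ is independent of $X_1$, subtracting $\mathbb E[\hat f\mid X_1]$ does not change this inner product. Cauchy–Schwarz gives the second bound.

For a predictor (2), we have $\ell_e(q)\le\tau_e[q^2]^{1/2}$, so $\mathbb E_e\tau_e[q^2]\ge\Delta^2/16$. The test noise adds exactly $\sigma_{\rm te}^2\tau_e[q^2]$ to $R_e$. ∎

**Proof of Proposition 2.3.** For two noise levels, (5) gives
$$R_1-R_2=g_1-g_2=(\sigma_1^2-\sigma_2^2)\,\tau[q^2].$$
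Zero penalty makes $q$ vanish on the spectrum, so $q=0$. For offsets without a graph, $R$ and $g$ are quadratics in the offset with leading coefficient $\theta_2^2$. Three equal values force $\theta_2=0$. Finally, $q=0$ implies $R_e\ge1$ by (3), so $y$ is optimal. ∎

### B.2 Proof of Theorem 2.4

Choose an $E$-dimensional subspace $V\subset\mathcal P_L$ on which $\ell$ is bijective, and use $z=\ell(q)$ as coordinates on $V$. Consider the predictors
$$f=(1+\eta)y+q(S_e)X_2,\qquad \eta\in\mathbb R,\quad q\in V .$$

**VREx.** Set $\eta=0$, and define
$$Q_e(z)=\|q(S_e)X_2\|_e^2,\qquad K=\max_e\max_{\|z\|_\infty\le1}Q_e(z).$$
Cauchy–Schwarz gives $Q_e(z)\ge z_e^2$, so $K\ge1$. On the cube $[0,1/K]^E$ we have $0\le Q_e\le1/K$. The continuous map
$$z\mapsto\Big(\tfrac12\big(K^{-1}+Q_e(z)\big)\Big)_e$$
therefore sends the cube into itself, and Brouwer's theorem gives a fixed point. At that point $R_e=1-2z_e+Q_e(z)=1-1/K$ for every $e$. So VREx fails with gap $1/K$.

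**IRMv1.** Put $a_e=\|y\|_e^2$, and define the matrix $B$ by $(Bz)_e=\langle y,q(S_e)X_2\rangle_e$. By (3), the polynomial map $g=(g_e)_e$ satisfies
$$g=\eta a-(I-B)z+O(\eta^2+\|z\|^2).$$
Suppose that
$$\det(I-B)\ne0,\qquad \mathbf 1^\top\operatorname{adj}(I-B)\,a\ne0. \tag{6}$$
The implicit function theorem gives a curve $z(\eta)=\eta(I-B)^{-1}a+O(\eta^2)$ on which $g=0$. Along it,
$$\mathbb E_eR_e=1-\frac{2\eta}{E}\,\mathbf 1^\top(I-B)^{-1}a+O(\eta^2).$$
This is less than $1$ for small $\eta$ of the appropriate sign.

Rescaling $X_1$ replaces $a$ by $\alpha^2a$, and $B$ by $\alpha B_1+\alpha^2B_2$ for fixed matrices $B_1,B_2$. Divide the second expression in (6) by $\alpha^2$. The two expressions are then polynomials in $\alpha$ of degrees at most $2E$ and $2E-2$. At $\alpha=0$ they equal $1$ and $\mathbf 1^\top a>0$. Thus (6) holds for all but at most $4E-2$ values of $\alpha$.

**One head.** The filter $p=(1+\eta)\lambda^k$ is real-rooted, so only $q$ needs attention.

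If $E=2$, the rank condition says that $M_{1j}/M_{2j}$ is not constant. It therefore differs at two consecutive indices $j,j+1$. Choose $V=\operatorname{span}(\lambda^j,\lambda^{j+1})$, all of whose elements are real-rooted.

In the other case, let $\chi$ be the monic polynomial whose simple roots are the training eigenvalues, so $\deg\chi<L$. Replace $q$ by $(q\bmod\chi)+C\chi$. This preserves every $q(S_e)$ and is real-rooted for large $C$. ∎

### B.3 Proof of Theorem 2.5

Choose $j\in\{0,1\}$ with $m+j$ even, and let $q_0=\lambda^j(1-\lambda)$. Regularity gives $S\mathbf 1=\mathbf 1$, so $H=q_0(S)X_2$ is unaffected by offsets. Since $S$ has an eigenvalue outside $\{0,1\}$,
$$\langle n_1,H\rangle=\tau[\lambda^{m+j}(1-\lambda)]>0 .$$

Let $f$ be the orthogonal projection of $Y$ onto $\operatorname{span}(y,H)$. The law of $(y,H,Y)$ is the same in all environments. Hence $f$ is a single member of $\mathcal F_1$, and all $R_e$ are equal. Orthogonality gives $g_e=0$. Finally,
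$$R_e\le\min_\theta\|y+\theta H-Y\|^2=1-\langle n_1,H\rangle^2/\|H\|^2 .\qquad∎$$

### B.4 Proofs of Theorems 2.6 and 4.1

Both proofs use one computation. Let $a,\psi,\theta,q$ be polynomials with
$$va\lambda^k=t\psi,\qquad Dq=\theta t(1-\psi),\qquad\text{where } D=va^2+t^2+s .$$
Set $u=aq$. Then (5) reads $\Gamma=q\big(Dq-t(1-\psi)\big)$ and $1-r=q(2t-Dq)$. Therefore
$$\Gamma=-\frac{\theta(1-\theta)\,t^2(1-\psi)^2}{D},\qquad 1-r=\frac{\theta t^2(1-\psi)\big(2-\theta(1-\psi)\big)}{D}. \tag{7}$$

**Proof of Theorem 2.6.** Choose $c>1$ as follows.

- For odd $\kappa$, let $c>s$ solve $vc^{\kappa-1}(c-s)=1$.
- For even $\kappa$, let $c$ be the largest solution in $(1,s)$ of $vc^{\kappa-1}(s-c)=1$. A solution exists because the left side equals $v\sigma^2>1$ at $c=1$ and vanishes at $c=s$.

Put $J=\lfloor\kappa/2\rfloor$ and
$$a=v^{-1}(-c)^{-J}t^{2J+1-\kappa},\qquad \psi=(-t^2/c)^J,\qquad\theta=1 .$$
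Then $D=t^2+c$ for odd $\kappa$, and $D=(s/c)(t^2+c)$ for even $\kappa$. In both cases $D$ divides $1-\psi$, so $q=t(1-\psi)/D$ is a polynomial.

In the variable $\lambda$, we have $\deg q\le k-m$ and $\deg u\le k$. Thus $p=\lambda^k+u-q\lambda^{m+k}$ has degree at most $2k$, and $f\in\mathcal F_2$.

By (7), $\Gamma\equiv0$. On $[-1,1]$,
$$1-r=\frac{t^2(1-\psi^2)}{D}\ge\gamma\,\frac{t^2}{t^2+s},\qquad \gamma=(1-c^{-2J})\min\{c/s,\ s/c\}.$$
Taking traces proves the bounds. Minimizing $r$ in (5) pointwise gives $1-r\le t^2/(t^2+s)$ for all filters, so $\gamma>1$ is impossible.

Now let $\kappa\to\infty$ with $s>1$. In the odd case, $0<c-s\le1/(vs^{\kappa-1})$. In the even case, each fixed $c_0\in(1,s)$ eventually satisfies $vc_0^{\kappa-1}(s-c_0)>1$, which forces $c>c_0$. So $c\to s$ and $\gamma\to1$.

For $(k,m)=(2,1)$, the filters are
$$q=\lambda/s,\qquad p=\lambda^2\big(1-(vcs)^{-1}-\lambda^2/s\big).$$
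Both are real-rooted because $vcs>1$. ∎

**Proof of Theorem 4.1.** Take $a=t/v$ and $\psi=\lambda^k$, so $D=(1+1/v)t^2+s$. Put $\omega=1-D/D(1)$, which lies in $[0,\omega_0]$ on $[-1,1]$, and let $\theta=1-\omega^J$.

Since $D$ divides $\theta$, the filter $q=\theta t(1-\lambda^k)/D$ is a polynomial. The resulting $p$ and $q$ have degree at most $2k+2mJ$. Also $q(1)=0$, so offsets on regular graphs change neither $R_e$ nor $g_e$.

On $[-1,1]$ we have $1-\omega_0\le\theta\le1$, $|\psi|\le1$ and $t^2\le D$. By (7),
$$|\Gamma|\le4\omega_0^J,\qquad 1-r\ge(1-\omega_0)\,t^2(1-\lambda^{2k})/D .$$
Some training graph has an eigenvalue in $(-1,1)\setminus\{0\}$, so $\Delta_0>0$. The constructed predictor has
$$\mathcal L_\beta\le1-\Delta_0+16\beta\omega_0^{2J}\le1-\Delta_0/2 .$$
Every minimizer thus has average risk at most $1-\Delta_0/2$. The other conclusions of Lemma 2.2 were derived from this bound alone. ∎

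### B.5 Proof of Theorem 3.1

Choose $w\ne0$ with $w^\top M=0$ and $\sum_ew_e\ge0$. The entries of $M$ are positive, so $w$ has entries of both signs. Hence there are $c_e>0$ with $\sum_ew_ec_e^2=0$. A common rescaling preserves this equation.

Let $X_1=c_e\sqrt{N_e}\,\phi_e$, where $\phi_e$ is a unit eigenvector of $S_e$ for the eigenvalue $1$. Let $\epsilon\sim\mathcal N(0,\sigma_e^2I)$. With $T_e(q)=\tau_e[(t^2+1+\sigma_e^2)q^2]$, equations (3) and (4) give
$$R_e-1=c_e^2u(1)^2+T_e(q)-2\ell_e(q),$$
$$g_e=c_e^2u(1)\big(u(1)+1\big)+T_e(q)-\ell_e(q).$$
Consequently,
$$\sum_ew_e(R_e-1)=\sum_ew_eg_e=T(q):=\sum_ew_eT_e(q).$$

Fix $e_0$ with $w_{e_0}>0$. The form $\tau_{e_0}[q^2]$ is positive definite on $\mathcal P_L$ by the eigenvalue assumption. Taking $\sigma_{e_0}$ large and all other $\sigma_e$ zero makes $T$ positive definite.

Zero IRMv1 penalty now forces $q=0$. For VREx, a common risk $R$ satisfies $(\sum_ew_e)(R-1)=T(q)$. If $q\ne0$, this is either impossible or implies $R>1$. Predictors with $q=0$ have risk at least $1$, so both methods succeed. ∎

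### B.6 Proof of Theorem 3.2

A star on $N\ge2$ nodes has eigenvalue $1$. It also has eigenvalue $1/2$ on the $(N-2)$-dimensional space of zero-sum vectors supported on the leaves. The trace determines the remaining eigenvalue, $1/N-1/2$. With $x=1/N$,
$$\tau[h]=(1-2x)h(\tfrac12)+xh(1)+xh(x-\tfrac12).$$

This is a polynomial in $x$ of degree at most $\deg h+1$. If it vanishes for $\deg h+2$ sizes, it vanishes identically. Setting $x=0$ then gives $h(1/2)=0$. It follows that $h(x-1/2)=-h(1)$ is constant, so $h=0$.

The polynomials $r$ and $\Gamma$ have degree at most $2(L+k+m)-2$, so this argument applies to them.

For VREx, zero penalty makes $r$ constant. A sum of real squares is constant only if each term is constant. Hence $tq-1$ is constant, and $q=0$.

For IRMv1, zero penalty gives $\Gamma\equiv0$. Lemma B.1 below then gives $q=0$ outside finitely many $v$.

In both cases $y$ is optimal by (3). ∎

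### B.7 The Divisibility Lemma

**Lemma B.1.** Fix $k,m\ge1$ and $s>0$. Suppose that for infinitely many $v>0$ there are real polynomials $u,q$, of any degrees, with $q\ne0$ and
$$vu(u+\lambda^k)+(\lambda^{2m}+s)q^2=\lambda^mq. \tag{8}$$
Then $m$ is a proper divisor of $k$.

**Proof.** Write $x=\sqrt v$ and $W=\lambda^{2m}+s$.

*Step 1: a solution gives a proper factor of a trinomial.* Write $xu=\rho a$ and $q=\rho b$ with real polynomials $\rho,a,b$, where $a,b$ are coprime. Put $D=a^2+b^2W$. Equation (8) becomes
$$\rho D=b\lambda^m-xa\lambda^k .$$
The polynomial $D$ has no real root. Its degree is $2n$, where $n=\max(\deg a,\deg b+m)\ge m$.

The right side is nonzero and has degree at most $n+k$. It is divisible by $\lambda^{\min(k,m)}$, which is coprime to $D$. Hence $2n\le n+k-\min(k,m)$. This forces
$$m\le n\le k-m,\qquad D\mid b-xa\lambda^{k-m}. \tag{9}$$
In particular $k\ge2m$, and it remains to prove $m\mid k$.

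By (9), a common factor of $a$ and $D$ divides $b$, so $a$ and $D$ are coprime. Also, $D$ divides $a^2(1+v\lambda^{2k-2m}W)$. Thus
$$D\mid F_v:=\lambda^{2k}+s\lambda^{2k-2m}+1/v,\qquad 0<\deg D<2k. \tag{10}$$

*Step 2: certain power sums of its roots are constant.* For fixed $n$, consider the triples $(x,a,b)$ with $x>0$, $\deg a\le n$, $\deg b\le n-m$ and $\deg D=2n$ that satisfy (9) and (10). They form a semialgebraic set. For some $n$, its projection to the $x$-axis is infinite.

A semialgebraic set with infinite projection to a coordinate axis contains the graph of a real-analytic map over an open interval [13]. We may therefore take $a,b$ analytic in $x$ on an interval.

The roots of $F_v$ are simple except for finitely many complex $v$. After shrinking the interval, the roots of $D$ are $2n$ fixed analytic branches $\lambda_i$ of simple roots of $F_v$.

At each $\lambda_i$, (9) and (10) give $xa\lambda^{k-m}=b$ and $xbW\lambda^{k-m}=-a$. Use dots for derivatives in $x$ and primes for derivatives in $\lambda$. Differentiating $D(\lambda_i)=0$ gives
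$$D'(\lambda_i)\dot\lambda_i=-2(a\dot a+bW\dot b)(\lambda_i).$$
Multiplying by $x\lambda_i^{k-m}/D'(\lambda_i)$ yields
$$x\lambda_i^{k-m}\dot\lambda_i=-2\,\frac{(b\dot a-a\dot b)(\lambda_i)}{D'(\lambda_i)} .$$

Lagrange interpolation shows that $\sum_ih(\lambda_i)/D'(\lambda_i)=0$ whenever $\deg h\le2n-2$. This applies to $h=\lambda^{j-1}(b\dot a-a\dot b)$ for $1\le j\le m-1$, since $\deg h\le j-1+2n-m$. Therefore
$$\sum_i\lambda_i^\nu\ \text{ is independent of }v\quad\text{for every integer }k-m<\nu<k. \tag{11}$$

*Step 3: expansion near $v=0$.* Continue the branches analytically to small $|v|$, along a path avoiding zero and the exceptional values. Identity (11) persists.

Write $-1/v=X^{2k}$, and let $\Lambda$ be the inverse near infinity of $\lambda\mapsto\lambda(1+s\lambda^{-2m})^{1/(2k)}$. The roots of $F_v$ are $\Lambda(\zeta X)$ with $\zeta^{2k}=1$. Our branches correspond to a set $Z$ of these roots of unity, with $0<|Z|<2k$. Put $\widehat Z(l)=\sum_{\zeta\in Z}\zeta^l$.

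Let $l=\nu-2mj\ne0$ with $j\ge0$. Integration by parts on a large contour gives the coefficient of $X^l$ in $\Lambda(X)^\nu$:
$$\frac1{2\pi\mathrm i}\oint\Lambda^\nu X^{-l-1}dX=\frac{\nu}{l}\cdot\frac1{2\pi\mathrm i}\oint\lambda^{\nu-l-1}(1+s\lambda^{-2m})^{-l/(2k)}d\lambda=\frac\nu l\binom{-l/(2k)}{j}s^j .$$
This is nonzero when $2k\nmid l$. In $\sum_{\zeta\in Z}\Lambda(\zeta X)^\nu$, the coefficient is multiplied by $\widehat Z(l)$, and the product must vanish by (11).

Let $d=\gcd(k,m)$. As $j$ varies, $l\bmod 2k$ runs through the whole class of $\nu$ modulo $2d$. Hence
$$\widehat Z(l)=0\quad\text{if }2k\nmid l\text{ and }l\equiv\nu\!\!\pmod{2d}\text{ for some }k-m<\nu<k. \tag{12}$$

*Step 4: Fourier inversion.* Suppose $m\nmid k$. Then either $m\ge3d$ or $m=2d$.

If $m\ge3d$, the $m-1$ consecutive values of $\nu$ cover all classes modulo $2d$. By (12), every nonconstant Fourier coefficient of $\mathbf 1_Z$ vanishes. So $Z$ is empty or full, a contradiction.

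If $m=2d$, then $k/d$ is odd, and the only class missed is $d$ modulo $2d$. Put $\xi=e^{\pi\mathrm i/d}$. Since $\xi^l=-1$ on that class, Fourier inversion gives
$$\mathbf 1_Z(\zeta)+\mathbf 1_Z(\xi\zeta)=|Z|/k\qquad\text{whenever }\zeta^{2k}=1 .$$
The right side is then an integer strictly between $0$ and $2$. Thus $|Z|=k$ and $\xi^2Z=Z$.

Since $\xi^{2m}=1$, we have $\Lambda(\xi^2X)=\xi^2\Lambda(X)$. Continuing back to the real interval, we find that $D$ has degree $k$ and that its roots are invariant under multiplication by $e^{2\pi\mathrm i/d}$. These roots are simple and nonzero, so $D=\widetilde D(\lambda^d)$ for a real polynomial $\widetilde D$ of odd degree $k/d$.

A real root of $\widetilde D$ gives a root $\lambda$ of $F_v$ with $\lambda^d$ real. But $2k$ and $2k-2m$ are multiples of $2d$, so $F_v(\lambda)\ge1/v>0$. This contradiction proves $m\mid k$. ∎

## Appendix C Limitations

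Like the main theorem of [4], our results concern population risks under squared loss in a linear SCM. Failure extends to larger model classes by Lemma 2.2, but the success results are proved only for polynomial filters.

For the one-head network of [4], failure is proved in Theorem 2.5, in the two stated cases of Theorem 2.4, and for $(k,m)=(2,1)$ in Theorem 2.6. The remaining cases and Theorem 4.1 use two heads.

Theorems 2.6, 3.2 and 4.1 average over white features. We do not determine the exceptional signal scales, and Theorem 2.6 does not cover even $k/m$ with $v\sigma^2\le1$.
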